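\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Sd}{\mathbb{S}^{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Orthonormal Needlets of Arbitrary Bandwidth on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct orthonormal bases of needlets on $\Sd$, $d\geq 2$, for
prescribed frequency bands whose consecutive widths are comparable. A needlet
whose band has width $w\geq 1$ is concentrated on a cap of radius of order
$1/w$, with subexponential tails. This order is optimal, and the constants are
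uniform over the whole range from bands of bounded width to dyadic bands. The
main tool is a splitting of $L^{2}(\Sd)$ into spatial blocks that almost
commute with the Laplacian at all frequencies. We give two applications. Among
orthonormal polynomial bases whose degrees exceed the minimal ones by a factor
of at most $1+\varepsilon$, $0<\varepsilon\leq1$, the least basis constant in
$C(\Sd)$ has exact order $\varepsilon^{-(d-1)/2}$. In Gaussian white noise,
one block thresholding estimator attains Pinsker's constant on every
$L^2$-Sobolev ball. Up to logarithms, it also attains the usual regular and
sparse $L^{p}$ rates, $1\leq p<\infty$, on Besov balls
$\mathcal{B}^{r}_{\pi\infty}$ with $\pi\geq1$ and $r>d/\pi$.
\end{abstract}

\section{Introduction}

Since their construction by Narcowich, Petrushev and Ward \cite{npw}, needlets
have become a standard tool for spherical data. They are used for random
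fields such as the Cosmic Microwave Background \cite{bkmp1} and for
nonparametric estimation \cite{bkmp2}, \cite{dgm}, and they have been extended
to homogeneous manifolds \cite{gp}. A standard needlet of level $j$ involves
the degrees between $B^{j-1}$ and $B^{j+1}$. Such bands are often too wide for
spectral analysis, which led Durastanti, Marinucci and Todino \cite{dmt} to
replace $B^{j}$ with a general sequence $S_{j}$. All these systems are
redundant frames.

Our starting point is the paper of Durastanti \cite{dur}, which carries the
block thresholding rule of Hall, Kerkyacharian and Picard \cite{hkp} over to
the sphere. There the coefficients are grouped by Voronoi cells, each holding
a number of needlets that grows like a power of the frequency. These blocks
are not orthogonal, their noise is correlated, and the rate stated for the
sparse zone loses a power of the sample size. A cell much wider than the
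wavelength also leaves room for a much narrower band: the uncertainty
principle allows bandwidth $w$ in a cell of radius $1/w$, however high the
frequency. It is therefore natural to ask whether $L^{2}(\Sd)$ is an
\emph{orthogonal} sum of blocks, each occupying a band of width $w$ and a cell
of radius $1/w$.

We show that it is. Let $d\geq2$ and $w_{j}=\max(1,S_{j+1}-S_{j})$, and assume
that consecutive $w_{j}$ are comparable. Theorem \ref{main} gives an
orthonormal basis $\{\psi_{jk}\}$ whose level $j$ involves only the degrees
$S_{j-1}<l<S_{j+1}$. Each level is divided into blocks $R_{j;s}$, attached to
the points $\xi_{js}$ of a $1/w_{j}$-net, and for every $\gamma\in(0,1)$
\begin{equation*}
\sum_{k\in R_{j;s}}\psi_{jk}(x)^{2}\leq C\,S_{j+1}^{d-1}w_{j}
\exp\left(-c\,(w_{j}\dist(x,\xi_{js}))^{\gamma}\right).
\end{equation*}
The essential point is that $C$ and $c$ do not depend on the relative
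bandwidth $w_{j}/S_{j}$. For instance, $w_{j}=S_{j}^{a}$ is allowed for every
$a\in[0,1]$. We know of no earlier orthonormal basis on $\Sd$ with this
localization when $1\ll w_{j}\ll S_{j}$.

On the line, bases of this kind are provided by Wilson bases and local cosines
\cite{djj}, \cite{cm}, which fold a function by reflections. Bownik and
Dziedziul \cite{bd} folded along parallels and meridians to obtain smooth
orthogonal projections on the sphere, and we use a similar induction in polar
coordinates. Reflections, however, are too crude for narrow bands. Reflection
in a typical parallel distorts a collar of width $1/w$ by a relative amount
$1/w$. It thus moves a frequency $l$ by about $l/w$, which exceeds the
bandwidth once $w\ll\sqrt{l}$. We replace folding by a projection built from a
spectral measure (Lemma \ref{cut}), whose bounds hold for every nonnegative
potential and at every frequency.

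The idea of applying grouped spectral windows to a boundary vector comes from
Hastings' treatment of almost commuting tridiagonal matrices \cite{hastings};
the optimal estimate for two general Hermitian matrices is due to Kachkovskiy
and Safarov \cite{ks}. Here all the coordinates of the sphere have to be
handled together with the Laplacian. To preserve localization under
orthogonalization we follow the method of Combes and Thomas \cite{ct} and
Jaffard \cite{jaffard}. Marzo and Ortega-Cerd\`{a} \cite{mo} used Jaffard's
theorem to obtain localized orthonormal systems spanning a proportion
$1-\varepsilon$ of the spherical polynomials of a given degree, with constants
depending on $\varepsilon$. Their aim, like that of the recent preprint
\cite{flat}, was to produce uniformly bounded systems.

The uniformity in the bandwidth has two consequences. The first concerns
polynomial bases of nearly minimal degree, studied on the circle in
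\cite{privalov}, \cite{ls} and on the interval in \cite{skopina}, \cite{ps}.
For orthonormal bases on $\Sd$ whose degrees exceed the minimal value $l$ by
at most $\varepsilon l^{a}$, with $0<\varepsilon\leq1$ and $0\leq a\leq1$,
Theorem \ref{leb} finds the optimal growth of the Lebesgue constants. The
second concerns the white noise problem of \cite{dur}. In Theorem \ref{stat},
one block rule is asymptotically exactly minimax on $L^2$-Sobolev balls. On
Besov balls with $r>d/\pi$, the same rule attains the regular and the sparse
$L^{p}$ rates, $1\leq p<\infty$, up to logarithmic factors.

Section \ref{sec:back} fixes the notation and lists the known facts we use.
Sections \ref{sec:basis} and \ref{sec:risk} state the results on bases and on
estimation. Section \ref{sec:aux} constructs the spatial blocks, Section
\ref{sec:proof} proves the three theorems, and Section \ref{sec:concl}
compares them with earlier work.

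\section{Background results}\label{sec:back}

Functions are real valued, $\dist$ is the geodesic distance, and $\|\cdot\|$
denotes the $L^{2}$ norm or the corresponding operator norm. We write
$a\approx b$ when $a/b$ is bounded above and below by positive constants. A
maximal $\epsilon$-net is a set that is maximal among those whose points are
more than $\epsilon$ apart. The Voronoi cell of each of its points lies within
distance $\epsilon$ of that point.

Let $\cH_{l}$ be the space of spherical harmonics of degree $l$, so that
$\dim\cH_{l}\approx(1+l)^{d-1}$, and let $f_{l}$ be the component of $f$ in
$\cH_{l}$. For real $t\geq0$, let $\Pi_{t}=\bigoplus_{l\leq t}\cH_{l}$ and let
$E_{t}$ be the orthogonal projection onto $\Pi_{t}$. The operator
$K=\sqrt{-\Delta}$ has domain $H^{1}(\Sd)$ and acts on $\cH_{l}$ as
multiplication by $\lambda(l)$, where $\lambda(t)=\sqrt{t(t+d-1)}$. Note that
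$\lambda'\geq1$ and $0\leq\lambda(t)-t\leq(d-1)/2$.

An operator $X$ has \emph{propagation} at most $\rho$ if
$\langle Xu,v\rangle=0$ whenever the supports of $u$ and $v$ are more than
$\rho$ apart. The wave operator $\cos(tK)$ has propagation at most $|t|$, and
for an even Schwartz function $F$
\begin{equation}
F(K)=\frac{1}{2\pi}\int\widehat{F}(t)\cos(tK)\,dt;\label{wave}
\end{equation}
see \cite{cgt}. Both facts also hold on a compact interval for the square root
of the Neumann operator $u\mapsto-\varpi^{-1}(\varpi u')'+Vu$, where
$\varpi>0$ and $V\geq0$ are smooth.

Let $\varsigma$ be the infinite convolution of the uniform densities on
$[-a_{i},a_{i}]$, where $a_{i}$ is proportional to $1/(i\log^{2}(i+1))$ and
$\sum_{i\geq1}a_{i}=1$. It is an even density on $[-1,1]$, and
$|\widehat{\varsigma}(\xi)|\leq\prod_{i}\min(1,|a_{i}\xi|^{-1})\leq
C_{\gamma}e^{-|\xi|^{\gamma}}$ for every $\gamma\in(0,1)$. For $t\geq0$ and
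$v>0$ put
$\chi_{t,v}=\ind_{[-t-v,t+v]}\ast v^{-1}\varsigma(\cdot/v)$. This function
takes values in $[0,1]$, equals $1$ on $[0,t]$, vanishes on $[t+2v,\infty)$,
and satisfies
\begin{equation}
|\widehat{\chi}_{t,v}(\xi)|\leq C_{\gamma}|\xi|^{-1}e^{-|v\xi|^{\gamma}}.
\label{step}
\end{equation}

We write $\ind(X>s)$, and so on, for spectral projections. The Davis--Kahan
inequality \cite{dk} states that, for bounded self-adjoint $X,X'$ and $s<s'$,
\begin{equation}
\|\ind(X\geq s')\,\ind(X'\leq s)\|\leq\|X-X'\|/(s'-s).\label{dk}
\end{equation}
If a self-adjoint $X$ is within $\delta<1/2$ of an orthogonal projection $P$,
its spectrum is within $\delta$ of $\{0,1\}$, and therefore
\begin{equation}
\|\ind(X>1/2)-P\|\leq2\delta.\label{round}
\end{equation}

For $r>0$ and an index $1\leq\pi\leq\infty$, the Besov ball
$\mathcal{B}_{\pi\infty}^{r}(M)$ consists of the functions with
$\|f\|_{\pi}\leq M$ and $\inf_{g\in\Pi_{l}}\|f-g\|_{\pi}\leq M(1+l)^{-r}$ for
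all $l$. Every ball of $\mathcal{B}_{\pi q}^{r}$ lies in such a set. With
$b_{r}(t)=(1+\lambda(t)^{2})^{r/2}$, the Sobolev ball $\mathcal{W}^{r}(M)$ is
defined by $\sum_{l}b_{r}(l)^{2}\|f_{l}\|^{2}\leq M^{2}$. By Pinsker's theorem
\cite{pinsker}, its minimax quadratic risk in white noise of level $n^{-1/2}$
is $(1+o(1))R_{n}^{\ast}$, where
\begin{equation}
R_{n}^{\ast}=\min_{\mu>0}\Big\{\frac{1}{n}\sum_{l}(1-\mu b_{r}(l))_{+}^{2}
\dim\cH_{l}+\mu^{2}M^{2}\Big\}\approx n^{-2r/(2r+d)}.\label{pinsker}
\end{equation}

\section{Orthonormal Needlets on the Sphere}\label{sec:basis}

A \emph{scale sequence} is an unbounded real sequence
$0=S_{-1}<S_{0}=1<S_{1}<\cdots$. Its bandwidths are
$w_{j}=\max(1,S_{j+1}-S_{j})$, $j\geq-1$. We call it \emph{$\kappa$-regular}
if $\kappa^{-1}\leq w_{j}/w_{j-1}\leq\kappa$ for all $j\geq0$. The sequences
$S_{j}=B^{j}$ with $1<B\leq2$, and $S_{j+1}=S_{j}+S_{j}^{a}$ with
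$0\leq a\leq1$, are all $2$-regular.

\begin{theorem}\label{main}
Let $d\geq2$, let $\{S_{j}\}$ be a $\kappa$-regular scale sequence, and for
each $j\geq0$ let $\{\xi_{js}\}_{s}$ be a maximal $1/w_{j}$-net. There are
real functions $\psi_{jk}$, $j\geq0$, $1\leq k\leq N_{j}$, and partitions of
$\{1,\dots,N_{j}\}$ into blocks $R_{j;s}$ with the following properties.
(Levels and blocks may be empty.)
\begin{enumerate}
\item[(i)] Together with the normalized constant, the $\psi_{jk}$ form an
orthonormal basis of $L^{2}(\Sd)$.
\item[(ii)] $\psi_{jk}\in\bigoplus_{S_{j-1}<l<S_{j+1}}\cH_{l}$. Moreover,
$N_{j}\geq S_{j}$ if $S_{j}-S_{j-1}\geq2$.
\item[(iii)] For every $\gamma\in(0,1)$ there are $C,c>0$, depending only on
$d,\kappa,\gamma$, such that for all $j,s,x$
\begin{equation}
\sum_{k\in R_{j;s}}\psi_{jk}(x)^{2}\leq C\,S_{j+1}^{d-1}w_{j}
\exp\left(-c\,(w_{j}\dist(x,\xi_{js}))^{\gamma}\right).\label{loc}
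\end{equation}
\end{enumerate}
\end{theorem}

Integrating (\ref{loc}) bounds the size of the blocks:
\begin{equation}
|R_{j;s}|\leq C(S_{j+1}/w_{j})^{d-1}.\label{size}
\end{equation}

\begin{remark}\label{sharp}
The order of the radius $1/w_{j}$ cannot be improved, even for one function. A
normalized spherical harmonic has $L^{2}$ norm at most $C\rho^{1/2}$ on any
cap of radius $\rho$. For $\rho\geq1/l$ this is in \cite{sogge}, and for
smaller $\rho$ it follows from
$\|f_{l}\|_{\infty}^{2}\leq C\dim\cH_{l}\,\|f_{l}\|^{2}$. By the
Cauchy--Schwarz inequality, a normalized function in the band of (ii)
therefore has squared norm at most $Cw_{j}\rho$ on such a cap.
\end{remark}

For an orthonormal system of polynomials $\{p_{i}\}_{i\geq1}$, the Lebesgue
constant $\mathcal{L}_{i}$ is the norm on $C(\Sd)$ of the orthogonal
projection onto the span of $p_{1},\dots,p_{i}$. Let
$l(i)=\min\{l\in\mathbb{N}_{0}:\dim\Pi_{l}\geq i\}$, the degree of the $i$-th
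spherical harmonic.

\begin{theorem}\label{leb}
Let $d\geq2$, $0<\varepsilon\leq1$ and $0\leq a\leq1$, and put
\begin{equation*}
\Theta(l)=\left(\frac{l}{\max(1,\varepsilon l^{a})}\right)^{(d-1)/2}.
\end{equation*}
There is an orthonormal basis of $L^{2}(\Sd)$, made of polynomials with
\begin{equation}
\deg p_{i}\leq l(i)+\varepsilon\,l(i)^{a},\label{deg}
\end{equation}
such that $\mathcal{L}_{i}\leq C\,\Theta(l(i))$ for all $i\geq2$. Conversely,
every orthonormal system of polynomials satisfying (\ref{deg}) has
$\mathcal{L}_{i}\geq c\,\Theta(l)$ for $i=\dim\Pi_{l}$, $l\geq1$. The
constants $C,c>0$ depend only on $d$.
\end{theorem}

For $a=1$ the Lebesgue constants of this basis are bounded. Each polynomial is
a finite combination of its elements, as the construction shows, so it is a
Schauder basis of $C(\Sd)$. Thus the least basis constant among orthonormal
bases with $\deg p_{i}\leq(1+\varepsilon)l(i)$ has exact order
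$\varepsilon^{-(d-1)/2}$.

\section{Minimax risk of block thresholding}\label{sec:risk}

As in \cite{dur}, we observe
$X_{n}(g)=\langle f,g\rangle+n^{-1/2}W(g)$ for $g\in L^{2}(\Sd)$, where $W$ is
an isonormal Gaussian process. For $n\geq3$ put
\begin{equation*}
B=1+\frac{1}{\log n},\qquad\ell=\lceil\log^{2}n\rceil,\qquad
\delta_{n}=(\log n)^{-1/8}.
\end{equation*}
Take the basis of Theorem \ref{main} with $S_{j}=B^{j}$, and let $J_{n}$ be
the largest $j$ with $S_{j}\leq n^{1/d}$. The variables
$\widehat{\beta}_{jk}=X_{n}(\psi_{jk})$ are independent, with means
$\beta_{jk}=\langle f,\psi_{jk}\rangle$ and variance $1/n$.

The estimator $\widehat{f}$ discards the levels $j>J_{n}$. Of the rest, it
keeps as observed the constant term and the levels with $S_{j}\leq4\ell$. By
(ii), each remaining level has at least $\ell$ needlets. We list them cell by
cell and cut the list into groups $G$ with $\ell\leq|G|\leq2\ell$. The
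coefficients in $G$ are multiplied by the Efromovich--Pinsker weight \cite{ep}
\begin{equation*}
h_{G}=\Big(1-\frac{1}{n\widehat{A}_{G}}\Big)
\ind\big(n\widehat{A}_{G}>1+\delta_{n}\big),\qquad
\widehat{A}_{G}=\frac{1}{|G|}\sum_{k\in G}\widehat{\beta}_{jk}^{2}.
\end{equation*}
This rule depends neither on the loss nor on the function class.

\begin{theorem}\label{stat}
Let $d\geq2$ and $r,M>0$. As $n\rightarrow\infty$,
\begin{equation*}
\sup_{f\in\mathcal{W}^{r}(M)}\mathbb{E}\|\widehat{f}-f\|^{2}=(1+o(1))
\inf_{\widetilde{f}}\sup_{f\in\mathcal{W}^{r}(M)}
\mathbb{E}\|\widetilde{f}-f\|^{2},
\end{equation*}
where the infimum is over all estimators. If $1\leq p<\infty$,
$1\leq\pi\leq\infty$ and $r>d/\pi$, there is $C=C(d,p,\pi,r,M)$ such that for
all large $n$
\begin{equation*}
\sup_{f\in\mathcal{B}_{\pi\infty}^{r}(M)}\mathbb{E}\|\widehat{f}-f\|_{p}^{p}
\leq(\log n)^{C}n^{-\alpha},\qquad
\alpha=p\min\left\{\frac{r}{2r+d},\frac{r-d/\pi+d/p}{2(r-d/\pi)+d}\right\}.
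\end{equation*}
\end{theorem}

The first term gives the minimum in the regular zone $\pi\geq dp/(2r+d)$, and
the second in the sparse zone. These are the exponents of local needlet
thresholding in \cite{bkmp2}, \cite{dgm}.

\section{Auxiliary Results}\label{sec:aux}

\subsection{Cutting an interval}

\begin{lemma}\label{cut}
Let $\varpi>0$ and $V\geq0$ be smooth on $J=[a,a+2\rho]$, and put
$\cE(u)=\int_{J}(u'^{2}+Vu^{2})\varpi$. There is an orthogonal projection $Q$
on $L^{2}(J,\varpi)$ that preserves $H^{1}(J)$ and whose range consists of
functions supported in $[a,a+\rho]$, such that for $u\in H^{1}(J)$
\begin{equation*}
(Qu)(a)=u(a),\qquad
\cE((2Q-I)u)^{1/2}\leq\cE(u)^{1/2}+C\rho^{-1}\|u\|.
\end{equation*}
The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Let $L\geq0$ be the self-adjoint operator with domain $H^{1}(J)$ and
$\|Lu\|^{2}=\rho^{2}\cE(u)$. Let $\{e_{\nu}\}$ be an orthonormal eigenbasis,
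with eigenvalues $x_{\nu}$, and put
$\mu=\sum_{\nu}e_{\nu}(a)^{2}\delta_{x_{\nu}}$. Evaluation at $a$ is a nonzero
bounded functional on $H^{1}(J)$, so $\mu\neq0$ and
$\int(1+x^{2})^{-1}d\mu<\infty$. The map
\begin{equation*}
\iota F=\sum_{\nu}F(x_{\nu})e_{\nu}(a)e_{\nu}
\end{equation*}
is an isometry from $L^{2}(\mu)$ into $L^{2}(J,\varpi)$ that takes
multiplication by $x$ to $L$.

\emph{Step 1: grouping the frequencies.} Write $\langle t\rangle=1+|t|$. For
integers $i\geq0$ put
\begin{equation*}
\mu_{i}=\mu([i,i+1)),\qquad
M_{i}=\max_{m\geq0}\mu_{m}\langle i-m\rangle^{-4}>0.
\end{equation*}
The maximum is attained, because $\mu_{m}=O(\langle m\rangle^{2})$. Since
$\langle s+t\rangle\leq\langle s\rangle\langle t\rangle$,
\begin{equation}
\mu_{m}\leq M_{m}\leq M_{i}\langle i-m\rangle^{4}.\label{slow}
\end{equation}
Call $m$ a \emph{peak} if $\mu_{m}=M_{m}$. By (\ref{slow}), every maximizer in
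the definition of $M_{i}$ is a peak.

Let $A\geq1$ be an absolute constant, chosen below, and let $\mathcal{S}$ be a
maximal set of peaks with mutual distances larger than $2A$. We assign to each
$i$ a point $k(i)\in\mathcal{S}$. If $i$ is within $A$ of a point of
$\mathcal{S}$, then $k(i)$ is that point. Otherwise $k(i)$ is a point of
$\mathcal{S}$ within $2A$ of a maximizer for $M_{i}$. In both cases
(\ref{slow}) gives
\begin{equation*}
M_{i}\leq(3A)^{8}\mu_{k(i)}\langle i-k(i)\rangle^{-4}.
\end{equation*}
Hence, for a sequence $c=(c_{k})_{k\in\mathcal{S}}$ with norm
$|c|^{2}=\sum c_{k}^{2}\mu_{k}$,
\begin{equation}
\sum_{i}c_{k(i)}^{2}\langle i-k(i)\rangle^{2}M_{i}\leq CA^{8}|c|^{2}.
\label{sum}
\end{equation}

\emph{Step 2: a Riesz sequence.} Fix a real even Schwartz function $F_{0}$
with integral $1$ whose Fourier transform is supported in $[-1,1]$. For
$i\geq1$ let $F_{i}(x)=F_{0}(x-i)+F_{0}(x+i)$. Poisson summation gives
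$\sum_{i\geq0}F_{i}=1$, and $|F_{i}(x)|\leq C\langle x-i\rangle^{-20}$ for
$x\geq0$. By (\ref{slow}),
$\int|F_{i}(x)|\langle x-i\rangle^{2}d\mu\leq CM_{i}$. For finitely supported
$c$ define
\begin{equation*}
f_{c}(x)=\sum_{i}c_{k(i)}F_{i}(x),\qquad
g_{c}(x)=\sum_{i}c_{k(i)}(x-k(i))F_{i}(x).
\end{equation*}
The Cauchy--Schwarz inequality with weights $|F_{i}(x)|$, followed by
(\ref{sum}), shows that both series converge in $L^{2}(\mu)$ and that
\begin{equation}
\int(f_{c}^{2}+g_{c}^{2})\,d\mu\leq CA^{8}|c|^{2}.\label{upper}
\end{equation}
For $k\in\mathcal{S}$ we have
$f_{c}-c_{k}=\sum_{|i-k|>A}(c_{k(i)}-c_{k})F_{i}$. Therefore, by (\ref{slow})
and (\ref{sum}),
\begin{align*}
\sum_{k\in\mathcal{S}}\int_{[k,k+1)}(f_{c}-c_{k})^{2}d\mu
&\leq C\sum_{k\in\mathcal{S}}\sum_{|i-k|>A}\langle i-k\rangle^{-20}
(c_{k(i)}^{2}+c_{k}^{2})\mu_{k}\\
&\leq CA^{-15}\Big(\sum_{i}c_{k(i)}^{2}M_{i}+|c|^{2}\Big)\leq CA^{-7}|c|^{2}.
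\end{align*}
Fix $A$ so that the last bound is at most $|c|^{2}/4$. Then
$\Phi c=\iota f_{c}$ extends to all sequences of finite norm, and
$|c|/2\leq\|\Phi c\|\leq C|c|$. Put $\Gamma=\Phi^{\ast}\Phi$ and let
$Q=\Phi\Gamma^{-1}\Phi^{\ast}$, the orthogonal projection onto the range of
$\Phi$.

\emph{Step 3: the commutator.} Let $N$ be the self-adjoint operator
$(Nc)_{k}=kc_{k}$, and let $\Psi c=\iota g_{c}$, which is bounded by
(\ref{upper}). We have $L\Phi=\Phi N+\Psi$ on finitely supported sequences,
and hence on the domain of $N$, because $L$ is closed. By duality,
$\Phi^{\ast}$ maps $H^{1}(J)$ into the domain of $N$, with
$N\Phi^{\ast}=\Phi^{\ast}L-\Psi^{\ast}$. Thus $\Gamma$ preserves the domain of
$N$ and $\|[N,\Gamma]\|\leq C$. The same holds for
$\Gamma^{-1}=\|\Gamma\|^{-1}\sum_{m\geq0}(I-\Gamma/\|\Gamma\|)^{m}$, as one
sees by commuting term by term. It follows that $Q$ preserves $H^{1}(J)$ and
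that $\|[L,Q]\|\leq C$. Since $2Q-I$ is an isometry, the energy inequality
follows.

\emph{Step 4: support and trace.} Let $u$ be smooth with compact support in
$(a+\rho,a+2\rho)$. By (\ref{wave}), $F_{i}(L)$ has propagation at most
$\rho$, so $\langle\iota F_{i},u\rangle=(F_{i}(L)u)(a)=0$. Hence the functions
in the range of $Q$ are supported in $[a,a+\rho]$.

Finally, let $u\in H^{1}(J)$ and $z=u-Qu$. The series
$z(a)=\sum_{\nu}\langle z,e_{\nu}\rangle e_{\nu}(a)$ converges absolutely. The
functions $\varphi_{k}=\sum_{i:k(i)=k}F_{i}$ satisfy $\sum_{k}\varphi_{k}=1$
and $\sum_{k}|\varphi_{k}|\leq C$, and each $\iota\varphi_{k}$ is in the range
of $Q$. Therefore $z(a)=\sum_{k}\langle z,\iota\varphi_{k}\rangle=0$.
\end{proof}

\subsection{Orthogonal blocks on the sphere}

A \emph{partition} $\cP$ of $L^{2}(\Sd)$ is a finite family of orthogonal
projections, its blocks, with sum $I$. Its \emph{mesh} is at most $\rho$ if
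the range of each block is supported in a set of diameter at most $\rho$. An
operator commuting with such a partition has propagation at most $\rho$. The
\emph{sign changes} of $\cP$ are the operators $\sum_{P\in\cP}\pm P$.

An orthogonal involution $U$ has \emph{cost} at most $\tau$ if it preserves
$H^{1}(\Sd)$ and
\begin{equation*}
\|\nabla Uu\|\leq\|\nabla u\|+\tau\|u\|,\qquad u\in H^{1}(\Sd).
\end{equation*}
The coefficient of $\|\nabla u\|$ is exactly $1$, and this is what makes
narrow bands possible. Replacing $u$ by $Uu$ gives
$\big|\|\nabla Uu\|-\|\nabla u\|\big|\leq\tau\|u\|$. The cost of a product of
commuting involutions is at most the sum of their costs.

\begin{proposition}\label{blocks}
For all integers $d\geq0$ and $m\geq1$ there are $C=C(d,m)$ and partitions
$\cP_{k}$ of $L^{2}(\Sd)$, $k\geq0$, with $\cP_{0}=\{I\}$, such that:
\begin{enumerate}
\item[(a)] the mesh of $\cP_{k}$ is at most $C2^{-k}$;
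\item[(b)] every sign change of $\cP_{k}$ has cost at most $C2^{k}$;
\item[(c)] the blocks of $\cP_{k}$ and $\cP_{k'}$ commute if $|k-k'|\leq m$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $d$. On $\mathbb{S}^{0}$ the gradient is zero, and for
$k\geq1$ we take the projections onto the two points. Now let $d\geq1$, and
let $\cP_{n}'$ be the partitions of $L^{2}(\mathbb{S}^{d-1})$ obtained with
$2m+8$ in place of $m$. Write $x=(\cos\theta,y\sin\theta)$ with
$y\in\mathbb{S}^{d-1}$, and let operators on $\mathbb{S}^{d-1}$ act in the
variable $y$. The Dirichlet energy of $u$ on the zone $\theta\in J$ is
\begin{equation*}
\cE_{J}(u)=\int_{J}\Big(\|\partial_{\theta}u(\theta,\cdot)\|^{2}
+\frac{\|\nabla_{y}u(\theta,\cdot)\|^{2}}{\sin^{2}\theta}\Big)
\sin^{d-1}\theta\,d\theta.
\end{equation*}

\emph{Step 1: the collars.} For $k\geq1$ and $1\leq i\leq2^{k-1}$ put
\begin{equation*}
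\theta_{ki}=(2i-1)\pi2^{-k},\qquad\rho_{k}=2^{-k-m},\qquad
n_{ki}=\lfloor\log_{2}(2^{k}\sin\theta_{ki})\rfloor\geq1.
\end{equation*}
The collars are $J_{ki}=[\theta_{ki}-\rho_{k},\theta_{ki}+\rho_{k}]$. For
$i<2^{k-1}$, let $I_{ki}$ be the smallest interval containing $J_{ki}$ and
$J_{k,i+1}$.

Different collars of levels $k\leq k'\leq k+m$ are disjoint, since their
centres are distinct multiples of $\pi2^{-k'}$ and
$\rho_{k}+\rho_{k'}\leq2\cdot2^{-k'}$. Each $J_{ki}$ or $I_{ki}$ has length at
most $(2\pi+1)2^{-k}$ and distance at least $(\pi-\frac12)2^{-k}$ from
$\{0,\pi\}$. By concavity, $\sin\theta$ varies on it by a factor smaller than
$4$. Consequently, if $|k-k'|\leq m$ and one of $J_{ki},I_{ki}$ meets one of
$J_{k'i'},I_{k'i'}$, then
\begin{equation}
|n_{ki}-n_{k'i'}|\leq m+4.\label{near}
\end{equation}

\emph{Step 2: the cuts.} Fix $J=J_{ki}$. Let $\mathcal{G}$ be the group
generated by the sign changes of those $\cP_{n}'$ with $|n-n_{ki}|\leq m+4$.
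It is a finite abelian group of involutions, each of cost at most
$C2^{k}\sin\theta_{ki}$. The closed form
\begin{equation*}
\overline{q}(v)=|\mathcal{G}|^{-1}\sum_{U\in\mathcal{G}}\|\nabla_{y}Uv\|^{2},
\qquad v\in H^{1}(\mathbb{S}^{d-1}),
\end{equation*}
is $\mathcal{G}$-invariant, and
$|\overline{q}(v)^{1/2}-\|\nabla_{y}v\||\leq C2^{k}\sin\theta_{ki}\|v\|$. Let
$\overline{\cE}_{J}$ be $\cE_{J}$ with $\overline{q}$ in place of
$\|\nabla_{y}\cdot\|^{2}$. Minkowski's inequality gives
\begin{equation}
\big|\overline{\cE}_{J}(u)^{1/2}-\cE_{J}(u)^{1/2}\big|\leq C2^{k}\|u\|_{J},
\label{compare}
\end{equation}
where $\|\cdot\|_{J}$ is the $L^{2}$ norm on the zone.

The operator of $\overline{q}$ has compact resolvent and commutes with
$\mathcal{G}$. Take a joint orthonormal eigenbasis $\{Y_{\nu}\}$ and let
$\sigma_{\nu}=\overline{q}(Y_{\nu})$. For
$u=\sum_{\nu}u_{\nu}(\theta)Y_{\nu}(y)$,
\begin{equation*}
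\overline{\cE}_{J}(u)=\sum_{\nu}\int_{J}\Big(u_{\nu}'^{2}
+\frac{\sigma_{\nu}}{\sin^{2}\theta}u_{\nu}^{2}\Big)\sin^{d-1}\theta\,d\theta.
\end{equation*}
Lemma \ref{cut} gives a projection $Q_{\nu}$ for each summand. Define the cut
$Q_{ki}$ on $L^{2}(\Sd)$ as the identity for $\theta$ to the left of $J$, as
$\bigoplus_{\nu}Q_{\nu}$ on $J$, and as zero to the right of $J$. It is an
orthogonal projection, and it commutes with $\cP_{n}'$ whenever
$|n-n_{ki}|\leq m+4$. Cuts with disjoint collars have nested ranges, so they
commute.

\emph{Step 3: the partitions.} Let $\cP_{k}$ consist of the two polar blocks
$Q_{k1}$ and $I-Q_{k,2^{k-1}}$, and of the blocks
\begin{equation*}
Z_{ki}P,\qquad Z_{ki}=Q_{k,i+1}-Q_{ki},\quad P\in\cP_{n_{ki}}',\quad
1\leq i<2^{k-1}.
\end{equation*}
By (\ref{near}), $Z_{ki}$ commutes with $P$, so $\cP_{k}$ is a partition. The
range of $Z_{ki}P$ is supported where $\theta\in I_{ki}$ and $y$ lies in a set
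of diameter at most $C2^{-n_{ki}}\leq C2^{-k}/\sin\theta_{ki}$. (For $d=1$
this set is a single point.) The polar blocks are supported in caps of radius
$C2^{-k}$. This proves (a).

\emph{Step 4: commutation.} Let $|k-k'|\leq m$. A cut $Q_{k'i'}$ commutes with
the polar blocks of $\cP_{k}$. It also commutes with each $Z_{ki}P$. Indeed,
if $J_{k'i'}$ misses $I_{ki}$, the cut acts as $0$ or $I$ on the range of this
block; otherwise it commutes with both factors, by (\ref{near}).

It remains to consider two nonpolar blocks $ZP$ and $Z'P'$. If their intervals
$I_{ki}$ and $I_{k'i'}$ are disjoint, their product is zero. Otherwise $P$ and
$P'$ commute, by (\ref{near}). Since $Z'$ commutes with $ZP$, and $Z$ with
$Z'P'$, we get $(ZP)(Z'P')=Z'ZPP'=ZZ'P'P=(Z'P')(ZP)$. This proves (c).

\emph{Step 5: the cost.} The collars of level $k$ divide the sphere into
collar zones, gaps between them, and two caps. A sign change $U$ of $\cP_{k}$
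acts separately on these pieces. On the two caps it equals $U_{0}=\pm I$ and
$U_{2^{k-1}}=\pm I$. On the gap after $J_{ki}$ it is a sign change $U_{i}$ of
$\cP_{n_{ki}}'$. On $J_{ki}$ it is
\begin{equation*}
Q_{ki}U_{i-1}+(I-Q_{ki})U_{i}.
\end{equation*}
Here $U_{i-1}$ and $U_{i}$ belong to the group $\mathcal{G}$ of Step 2. So on
this collar $U$ acts on each component $u_{\nu}$ as $\pm I$ or as
$\pm(2Q_{\nu}-I)$.

On each piece $J$, it follows that $U$ preserves $H^{1}$ and that
\begin{equation}
\cE_{J}(Uu)^{1/2}\leq\cE_{J}(u)^{1/2}+C2^{k}\|u\|_{J}.\label{piece}
\end{equation}
On a cap this is trivial. On a gap it follows from the cost of $U_{i}$ and
Minkowski's inequality. On a collar, Lemma \ref{cut} and Minkowski's
inequality give it for $\overline{\cE}_{J}$, and (\ref{compare}) transfers it
to $\cE_{J}$.

By Lemma \ref{cut}, the traces of $Uu$ at the left and right ends of $J_{ki}$
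are those of $U_{i-1}u$ and $U_{i}u$. They match the traces from the adjacent
pieces, so $Uu\in H^{1}(\Sd)$. Summing (\ref{piece}) in $\ell^{2}$ over the
pieces proves (b).
\end{proof}

\subsection{Local operators}

From now on $d\geq2$ and $\gamma\in(0,1)$ are fixed. For $w\geq1$ and
$y\in\Sd$ let $\phi_{y}(x)=(w\dist(x,y))^{\gamma}$, and note that
$\phi_{y}(x)\leq\phi_{y}(z)+\phi_{x}(z)$. We call an operator $X$
\emph{$w$-local}, with constant $C_{0}$, if $\|X\|\leq C_{0}$ and
\begin{equation*}
\|e^{h\phi_{y}}Xe^{-h\phi_{y}}-X\|\leq C_{0}|h|\qquad
\text{for all }y\text{ and all real }|h|\leq1/C_{0}.
\end{equation*}
Sums, products and adjoints of $w$-local operators are $w$-local, and $w$ may
be replaced by a comparable number. Here and in the next two lemmas, the
constants in a conclusion depend only on $d$, $\gamma$ and the constants in
the hypotheses.

\begin{lemma}\label{local}
The following operators are $w$-local:
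\begin{enumerate}
\item[(a)] any operator with norm at most $C$ and propagation at most $C/w$;
\item[(b)] $\chi_{t,v}(K)$ for $v\approx w$, uniformly in $t\geq0$;
\item[(c)] $F(X)$, where $X$ is self-adjoint and $w$-local with spectrum in a
fixed compact set, and $F$ is a fixed function holomorphic near that set.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ have propagation at most $\rho$, and put $\sigma=(w\rho)^{\gamma}$ and
$\phi=\phi_{y}$. For unit vectors $u,v$, the entire function
$z\mapsto\langle e^{iz\phi}Xe^{-iz\phi}u,v\rangle$ is bounded by $\|X\|$ on
the real line. It has exponential type at most $\sigma$. To see this, split
$u$ and $v$ along finitely many thin level sets of $\phi$; two pieces on which
$\phi$ differs by more than $\sigma$ do not interact. By Bernstein's
inequality, the $i$-th derivative at $0$ is at most $\sigma^{i}\|X\|$ in
modulus. Summing the Taylor series gives
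\begin{equation*}
\|e^{h\phi}Xe^{-h\phi}-X\|\leq\big(e^{|h|(w\rho)^{\gamma}}-1\big)\|X\|,
\end{equation*}
which proves (a). Combined with (\ref{wave}) and (\ref{step}), this bounds the
corresponding difference in (b) by
\begin{equation*}
C\int|\xi|^{-1}e^{-|v\xi|^{\gamma}}\big(e^{|h||w\xi|^{\gamma}}-1\big)d\xi,
\end{equation*}
which is at most $C|h|$ for small $h$. For (c), write $F(X)$ as a Cauchy
integral over a fixed contour. On that contour the resolvents of $X$ and
$e^{h\phi}Xe^{-h\phi}$ differ by at most $C|h|$ for small $h$, by a Neumann
series.
\end{proof}

\begin{lemma}\label{point}
Let $1\leq w\leq S$, and let $\mathcal{I}\subset[0,C_{1}S]$ be a closed
interval of length at most $C_{1}w$. Let $\mathcal{F}$ be the sum of the
spaces $\cH_{l}$ with $\lambda(l)\in\mathcal{I}$. There are $C,h_{0}>0$ such
that, for $f\in\mathcal{F}$, $x\in\Sd$ and $0\leq h\leq h_{0}$,
\begin{equation}
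|f(x)|\leq C(S^{d-1}w)^{1/2}\|e^{-h\phi_{x}}f\|.\label{nik}
\end{equation}
Moreover, a $w$-local operator with range in $\mathcal{F}$ has norm at most
$C(S/w)^{(d-1)/2}$ on $L^{\infty}(\Sd)$.
\end{lemma}

\begin{proof}
Write $\mathcal{I}=[t,t']$ and put $\beta=\chi_{t',w}-\chi_{t-2w,w}$, omitting
the second term if $t<2w$. On $[0,\infty)$ we have $0\leq\beta\leq1$, with
$\beta=1$ on $\mathcal{I}$ and $\beta=0$ at distance more than $2w$ from
$\mathcal{I}$. Fix an even Schwartz function $F\geq0$, with compactly
supported Fourier transform, such that $F\geq1$ on $[-C_{1}-2,C_{1}+2]$. Let
\begin{equation*}
\zeta(\xi)=F((\xi-t)/w)+F((\xi+t)/w).
\end{equation*}
Then $\zeta+1-\beta\geq1$, so $Y=((\zeta+1-\beta)(K))^{-1}$ is $w$-local by
(\ref{wave}) and Lemma \ref{local}. The kernel $z_{x}$ of $\zeta(K)$ at $x$ is
supported within $C/w$ of $x$. By the addition formula,
\begin{equation*}
\|z_{x}\|^{2}\leq C\sum_{l}\zeta(\lambda(l))^{2}\dim\cH_{l}\leq CS^{d-1}w.
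\end{equation*}
For $f\in\mathcal{F}$ we have $f=\zeta(K)Yf$. Hence
\begin{equation*}
|f(x)|=|\langle z_{x},Yf\rangle|\leq C\|z_{x}\|\,\|e^{-h\phi_{x}}Yf\|
\leq C\|z_{x}\|\,\|e^{-h\phi_{x}}f\|,
\end{equation*}
which is (\ref{nik}). For the last claim, call the operator $X$ and apply
(\ref{nik}) to $Xg$ with a small fixed $h>0$. It then suffices to note that
$\|e^{-h\phi_{x}}Xg\|\leq C\|e^{-h\phi_{x}}g\|\leq Cw^{-d/2}\|g\|_{\infty}$.
\end{proof}

\section{Proofs of the main results}\label{sec:proof}

\subsection{Proof of Theorem \ref{main}}

Take the partitions of Proposition \ref{blocks} with
$m=\lceil\log_{2}\kappa\rceil+1$. Let $0<\eta<1/\kappa$ be a small constant,
depending only on $d$ and $\kappa$, and put
\begin{equation*}
\cP^{(j)}=\cP_{\nu_{j}},\qquad
\nu_{j}=\max(0,\lfloor\log_{2}(\eta w_{j})\rfloor),\qquad j\geq-1.
\end{equation*}
Then $\cP^{(j)}$ commutes with $\cP^{(j+1)}$ and has mesh at most
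$C/(\eta w_{j})$. Its sign changes have cost at most $C\eta w_{j}$, the cost
being zero when $\nu_{j}=0$.

\emph{Step 1: local spectral cut-offs.} We construct orthogonal projections
$P_{j}$ and $\widetilde{P}_{j}$, $j\geq-1$, such that:
\begin{itemize}
\item $P_{j}$ is $w_{j}$-local, $P_{j}\geq E_{S_{j}}$, and the range of
$P_{j}$ involves only degrees $l<(S_{j}+S_{j+1})/2$;
\item $\widetilde{P}_{j}$ commutes with $\cP^{(j)}$ and $\cP^{(j+1)}$, and
$\|P_{j}-\widetilde{P}_{j}\|\leq1/8$.
\end{itemize}
If $w_{j}=1$, both partitions are trivial and we take
$P_{j}=\widetilde{P}_{j}=E_{S_{j}}$. This operator is $1$-local by Lemma
\ref{local}(a), since the sphere has finite diameter. In particular, $P_{-1}$
projects onto the constants.

If $w_{j}>1$, put
\begin{equation*}
v=w_{j}/2,\qquad t=\lambda(S_{j}),\qquad\Lambda=t+v,\qquad
g(\xi)=\frac{\Lambda^{2}}{\Lambda^{2}+\xi^{2}},\qquad G=g(K).
\end{equation*}
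Let $U$ belong to the group generated by the sign changes of $\cP^{(j)}$ and
$\cP^{(j+1)}$. Its cost is at most $\tau=C\eta v$, and $\tau\leq\Lambda$ for
small $\eta$. Hence
\begin{equation*}
\Lambda^{2}\|u\|^{2}+\|\nabla Uu\|^{2}\leq(1+2\tau/\Lambda)
\big(\Lambda^{2}\|u\|^{2}+\|\nabla u\|^{2}\big).
\end{equation*}
Inversion reverses inequalities between positive forms, so
$G\leq(1+2\tau/\Lambda)UGU$. Conjugating by $U$ exchanges $G$ and $UGU$, and
therefore $\|UGU-G\|\leq2\tau/\Lambda$.

Let $\widetilde{G}$ be the average of $UGU$ over the group, and let
$\widetilde{P}_{j}=\ind(\widetilde{G}>g(t+v/2))$. This projection commutes
with both partitions. On $[t+v/3,t+2v/3]\subset[\Lambda/3,\Lambda]$ we have
$|g'|\geq1/(6\Lambda)$. Thus (\ref{dk}) gives
\begin{equation*}
\|(I-\widetilde{P}_{j})\ind(K\leq t+v/3)\|\leq\delta,\qquad
\|\widetilde{P}_{j}\ind(K\geq t+2v/3)\|\leq\delta,
\end{equation*}
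with $\delta=72\tau/v=C\eta$. Note that $\Lambda$ has cancelled. We fix $\eta$
so that $\delta\leq1/64$.

Now let
\begin{equation*}
A=\chi_{t,v/6}(K),\qquad F=\chi_{t+2v/3,v/6}(K)-A,\qquad
X=A+AF+F\widetilde{P}_{j}F.
\end{equation*}
We have $\|\widetilde{P}_{j}A-A\|\leq\delta$ and
$\|\widetilde{P}_{j}(I-A-F)\|\leq\delta$, so
$\|\widetilde{P}_{j}-A-\widetilde{P}_{j}F\|\leq2\delta$. Taking the adjoint
and multiplying by $F$ on the right gives
$\|\widetilde{P}_{j}F-AF-F\widetilde{P}_{j}F\|\leq2\delta$. Hence
$\|X-\widetilde{P}_{j}\|\leq4\delta\leq1/16$.

The operator $X$ is self-adjoint and $w_{j}$-local. By Lemma \ref{local}(c)
and (\ref{round}), $P_{j}=\ind(X>1/2)$ is $w_{j}$-local and within $1/8$ of
$\widetilde{P}_{j}$. On $\Pi_{S_{j}}$ we have $A=I$ and $F=0$, so $X$ and
$P_{j}$ are the identity there. If $l\geq S_{j}+v$, then $\lambda(l)\geq t+v$,
so $A$, $F$, $X$ and $P_{j}$ vanish on $\cH_{l}$. This completes Step 1.

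\emph{Step 2: the levels.} We have $P_{j-1}\leq E_{S_{j}}\leq P_{j}$, and
$P_{j}\rightarrow I$ strongly. So the operators $D_{j}=P_{j}-P_{j-1}$,
$j\geq0$, are mutually orthogonal projections with sum $I-P_{-1}$. The range
of $D_{j}$ involves only the degrees $S_{j-1}<l<S_{j+1}$. If
$S_{j}-S_{j-1}\geq2$, it contains $\cH_{\lfloor S_{j}\rfloor}$, whose
dimension is at least $S_{j}$. Any orthonormal bases of these ranges therefore
satisfy (i) and (ii).

The difference $\widetilde{P}_{j}-\widetilde{P}_{j-1}$ commutes with
$\cP^{(j)}$ and is within $1/4$ of $D_{j}$. By (\ref{round}), the projection
$\widetilde{D}_{j}=\ind(\widetilde{P}_{j}-\widetilde{P}_{j-1}>1/2)$ is within
$1/2$ of $D_{j}$, and it commutes with $\cP^{(j)}$. Put
\begin{equation*}
V_{j}=D_{j}\widetilde{D}_{j}
\big(\widetilde{D}_{j}D_{j}\widetilde{D}_{j}+I-\widetilde{D}_{j}\big)^{-1/2}.
\end{equation*}
The operator in parentheses has spectrum in $[1/2,1]$, so $V_{j}$ is
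$w_{j}$-local by Lemma \ref{local}. Also
$V_{j}^{\ast}V_{j}=\widetilde{D}_{j}$. A vector in the range of $D_{j}$ that
is orthogonal to the range of $V_{j}$ is annihilated by $\widetilde{D}_{j}$,
and so is zero. Thus $V_{j}$ maps the range of $\widetilde{D}_{j}$
isometrically onto the range of $D_{j}$.

\emph{Step 3: the needlets.} Assign each nonzero $P\in\cP^{(j)}$ to one point
$\xi_{js}$ whose closed Voronoi cell meets the support of its range. Let
$\mathcal{V}_{s}$ be the sum of the ranges of $\widetilde{D}_{j}P$ over the
blocks assigned to $\xi_{js}$. These spaces split the range of
$\widetilde{D}_{j}$ orthogonally, and the elements of $\mathcal{V}_{s}$ are
supported within $C/w_{j}$ of $\xi=\xi_{js}$. Choose an orthonormal basis
$\{e_{jk}:k\in R_{j;s}\}$ of $\mathcal{V}_{s}$ and set
$\psi_{jk}=V_{j}e_{jk}$.

Let $u\in\mathcal{V}_{s}$ be a unit vector. Locality gives
$\|e^{h\phi_{\xi}}V_{j}u\|\leq C$ for a small fixed $h>0$. Since
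$e^{-h\phi_{x}}\leq e^{-h\phi_{\xi}(x)}e^{h\phi_{\xi}}$, inequality
(\ref{nik}) with $S=S_{j+1}$ and $w=w_{j}$ yields
\begin{equation*}
|V_{j}u(x)|\leq C(S_{j+1}^{d-1}w_{j})^{1/2}e^{-h\phi_{\xi}(x)}.
\end{equation*}
The supremum of the left side over such $u$ is
$(\sum_{k\in R_{j;s}}\psi_{jk}(x)^{2})^{1/2}$. This proves (\ref{loc}). The
construction does not involve $\gamma$, so one basis serves for all $\gamma$.
\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{leb}}

\emph{Upper bound.} Apply Theorem \ref{main} to the $2$-regular sequence
$S_{j+1}=S_{j}+\varepsilon S_{j}^{a}/3$, $j\geq0$. List the constant first and
then the levels in increasing order. Level $0$ spans $\cH_{1}$. If $p_{i}$
belongs to level $j\geq1$, then
$\operatorname{rank}P_{j-1}<i\leq\operatorname{rank}P_{j}$, whence
\begin{equation}
S_{j-1}<l(i)<S_{j+1}.\label{rank}
\end{equation}
Since $S_{j}\leq4S_{j-1}/3$, we have
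$\deg p_{i}<S_{j+1}\leq S_{j-1}+\varepsilon S_{j-1}^{a}$, which gives
(\ref{deg}). Write $S=S_{j+1}$ and $w=w_{j}$. Then
$(S/w)^{(d-1)/2}\approx\Theta(l(i))$, and this also holds for $j=0$.

The $i$-th partial sum operator is $T=P_{j-1}+V_{j}EV_{j}^{\ast}$, where $E$
projects onto the span of some of the $e_{jk}$. The operator $E$ has
propagation at most $C/w$, so $T$ is $w$-local. Let $t=\lambda(S_{j-1})$,
choose $q$ with $2^{q}w\leq S<2^{q+1}w$, and put
$A_{\nu}=\chi_{t,2^{\nu}w}(K)$. Then
\begin{equation*}
T=(T-A_{0})+\sum_{\nu=0}^{q-1}(A_{\nu}-A_{\nu+1})+A_{q}.
\end{equation*}
The self-adjoint operator $T-A_{0}$ vanishes on $\cH_{l}$ unless
$\lambda(l)\in[t,t+Cw]$. Similarly, $A_{\nu}-A_{\nu+1}$ involves only the
interval $[t,t+2^{\nu+2}w]$, and $A_{q}$ only $[0,C2^{q}w]$. Applying Lemma
\ref{point} to each term at its own scale, and using $d\geq2$, we get
\begin{equation*}
\mathcal{L}_{i}\leq C\sum_{\nu=0}^{q}\Big(\frac{S}{2^{\nu}w}\Big)^{(d-1)/2}
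\leq C\,\Theta(l(i)).
\end{equation*}

\emph{Lower bound.} Let $i=\dim\Pi_{l}$,
$v=\max(1,\lfloor\varepsilon l^{a}\rfloor)$ and $L=l+v\leq2l$. By (\ref{deg}),
the $i$-th partial sum operator satisfies $T\leq E_{L}$. Its average over
rotations acts on each $\cH_{\nu}$ as a scalar $m_{\nu}\in[0,1]$, with
$m_{\nu}=0$ for $\nu>L$. Comparing traces gives
\begin{equation*}
\sum_{\nu\leq L}(1-m_{\nu})\dim\cH_{\nu}=\dim\Pi_{L}-\dim\Pi_{l}
\leq Cvl^{d-1}.
\end{equation*}
Let $k_{x}$ and $z_{x}$ be the kernels at $x$ of this average and of $E_{L}$.
Then $\|k_{x}\|_{1}\leq\mathcal{L}_{i}$ and
$\|k_{x}-z_{x}\|^{2}\leq Cvl^{d-1}$.

At distance $\theta$ from $x$, the kernel $z_{x}$ equals
$c_{L}P_{L}^{(d/2,d/2-1)}(\cos\theta)$, a Jacobi polynomial with
$c_{L}\approx L^{d/2}$ \cite[(4.5.3)]{szego}. By
\cite[Theorem 8.21.13]{szego}, for $1/L\leq\theta\leq1$ its modulus is
comparable to
\begin{equation*}
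l^{(d-1)/2}\theta^{-(d+1)/2}
\Big|\cos\Big(\big(L+\tfrac{d}{2}\big)\theta-\tfrac{(d+1)\pi}{4}\Big)
+O\Big(\frac{1}{l\theta}\Big)\Big|.
\end{equation*}
So for a large $C_{0}$ and $C_{0}/l\leq\rho\leq1$, the integral of $|z_{x}|$
over $\rho/2\leq\theta\leq\rho$ is at least $c(l\rho)^{(d-1)/2}$. The
Cauchy--Schwarz inequality on this region gives
\begin{equation*}
\mathcal{L}_{i}\geq c(l\rho)^{(d-1)/2}-C\rho^{d/2}(vl^{d-1})^{1/2}
=(l\rho)^{(d-1)/2}\big(c-C(\rho v)^{1/2}\big).
\end{equation*}
Take $\rho=c_{1}/v$ with $c_{1}$ small. If $\rho\geq C_{0}/l$, we obtain
$\mathcal{L}_{i}\geq c\,\Theta(l)$. Otherwise $\Theta(l)$ is bounded, and
$\mathcal{L}_{i}\geq1$ suffices.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{stat}}

Throughout, $n$ is large and $\delta=\delta_{n}$. The sequences $S_{j}=B^{j}$
are $2$-regular, so the constants in Theorem \ref{main} do not depend on $n$.
We write $\lesssim$ for inequality up to a power of $\log n$. There are
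$O(\log^{2}n)$ levels $j\leq J_{n}$, with $O(n)$ coefficients in total.

\emph{One group.} Write $\widehat{\beta}_{G}=\beta_{G}+n^{-1/2}z_{G}$. Let
$\Omega$ be the event that, for all groups,
\begin{equation*}
\big|\|z_{G}\|^{2}-|G|\big|\leq\delta^{2}|G|,\qquad
|\langle z_{G},\beta_{G}\rangle|\leq\delta^{2}|G|^{1/2}\|\beta_{G}\|.
\end{equation*}
Gaussian and $\chi^{2}$ tail bounds give
$\mathbb{P}(\Omega^{c})\leq Cn\exp(-c\log^{3/2}n)$. The error on the levels
$j\leq J_{n}$ is a polynomial of degree $O(n^{1/d})$. Its $L^{2}$ norm is at
most $\|f\|+n^{-1/2}\|z\|$, where $z$ is the whole noise vector. Since $\|f\|$
is bounded on the classes considered, this error contributes less than any
power of $1/n$ on $\Omega^{c}$. The terms kept as observed have degree
$O(\log^{2}n)$. They contribute $\lesssim n^{-p/2}$ to the risk, which is also
negligible.

On $\Omega$, put $s=n\|\beta_{G}\|^{2}/|G|$, $h=h_{G}$ and $h_{\ast}=s/(1+s)$.
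Then $|n\widehat{A}_{G}-(1+s)|\leq2\delta^{2}(1+s)$, and
\begin{align*}
\frac{n}{|G|}\|h\widehat{\beta}_{G}-\beta_{G}\|^{2}
&\leq(1+2\delta^{2})\big(h^{2}+(1-h)^{2}s\big)\\
&=(1+2\delta^{2})\big(h_{\ast}+(1+s)(h-h_{\ast})^{2}\big).
\end{align*}
If $h>0$, then $s\geq\delta/2$ and $|h-h_{\ast}|\leq C\delta^{2}/(1+s)$, so
the last bracket is at most $(1+C\delta^{3})h_{\ast}$. If $h=0$, then
$s\leq2\delta$ and the bracket equals $s\leq(1+2\delta)h_{\ast}$. In both
cases
\begin{equation}
\|h_{G}\widehat{\beta}_{G}-\beta_{G}\|^{2}\leq(1+C\delta)\min_{0\leq t\leq1}
\Big\{\frac{t^{2}|G|}{n}+(1-t)^{2}\|\beta_{G}\|^{2}\Big\}.\label{oracle}
\end{equation}

\emph{Sobolev balls.} Let $\mu$ attain the minimum in (\ref{pinsker}). On
level $j$, use (\ref{oracle}) with $t=(1-\mu b_{r}(S_{j+1}))_{+}$. Inequality
(\ref{rank}) holds for every scale sequence, so the variance terms add up to
at most the first term in (\ref{pinsker}). Since
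$b_{r}(S_{j+1})\leq B^{2r}b_{r}(S_{j-1})$ for $j\geq1$, the bias terms add up
to at most
\begin{equation*}
B^{4r}\mu^{2}\sum_{j\geq1}b_{r}(S_{j-1})^{2}\|D_{j}f\|^{2}
\leq B^{4r}\mu^{2}M^{2}.
\end{equation*}
The last inequality follows by summation by parts from
\begin{equation*}
\sum_{i\geq j}\|D_{i}f\|^{2}=\|(I-P_{j-1})f\|^{2}
\leq\sum_{l>S_{j-1}}\|f_{l}\|^{2}.
\end{equation*}
The same bound shows that the discarded levels contribute $O(n^{-2r/d})$. As
$B\rightarrow1$ and $\delta\rightarrow0$, the maximal risk is at most
$(1+o(1))R_{n}^{\ast}$. Pinsker's theorem completes the first claim.

\emph{Besov balls.} Here $S_{j+1}/w_{j}\leq1+\log n$. From (\ref{loc}) and
(\ref{size}) we obtain $\|\psi_{jk}\|_{1}\lesssim S_{j}^{-d/2}$ and
$\sum_{k}|\psi_{jk}(x)|\lesssim S_{j}^{d/2}$. Interpolation and duality then
give, for $1\leq u\leq\infty$,
\begin{equation*}
\Big\|\sum_{k}c_{k}\psi_{jk}\Big\|_{u}\lesssim S_{j}^{d/2-d/u}
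\|c\|_{\ell^{u}},\qquad
\|(\langle g,\psi_{jk}\rangle)_{k}\|_{\ell^{u}}\lesssim S_{j}^{d/u-d/2}
\|g\|_{u}.
\end{equation*}
Take $u=\min(\pi,p)$. Level $j$ is orthogonal to $\Pi_{S_{j-1}}$, so
$\|(\beta_{jk})_{k}\|_{\ell^{u}}\lesssim S_{j}^{d/u-d/2-r}$. Since
$|G|\lesssim1$, inequality (\ref{oracle}) gives, on $\Omega$,
\begin{equation*}
\|h_{G}\widehat{\beta}_{G}-\beta_{G}\|_{\ell^{p}}\lesssim
\min(n^{-1/2},\|\beta_{G}\|_{\ell^{u}}).
\end{equation*}
Summing over the groups, the $p$-th power of the $L^{p}$ error of a
thresholded level is
\begin{equation}
\lesssim\min\Big\{(S_{j}^{d}/n)^{p/2},\;
n^{-(p-u)/2}S_{j}^{dp/2-u(r+d/2)},\;S_{j}^{-p(r-d/u+d/p)}\Big\}.\label{three}
\end{equation}

In the regular zone $u\geq dp/(2r+d)$, and the second term is nonincreasing in
$j$. We use the first term for $S_{j}\leq n^{1/(2r+d)}$ and the second beyond.
In the sparse zone $u=\pi$, and the second term increases. We use it for
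$S_{j}\leq n^{1/(2(r-d/\pi)+d)}$ and the third term beyond. In each case the
two terms equal $n^{-\alpha}$ at the dividing point. Adding the levels costs
only a power of $\log n$.

The third bound in (\ref{three}) also holds for the discarded levels. Their
sum contributes $\lesssim n^{-p(r-d/u+d/p)/d}$, which is at most $n^{-\alpha}$
because $r>d/\pi$.\ \rule{0.5em}{0.5em}

\section{Conclusions}\label{sec:concl}

The bases of Theorem \ref{main} have the frequency bands of the frames in
\cite{npw} and \cite{dmt}, with no redundancy and with spatial concentration
of optimal order (Remark \ref{sharp}). For an isotropic random field,
orthonormality implies that the covariance matrix of an entire level has its
eigenvalues between the smallest and the largest value of the angular power
spectrum on the band. There is a price: the needlets are not rotated copies of
one zonal function, and we give no fast algorithm for them.

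Compared with the rule of \cite{dur}, the estimator of Theorem \ref{stat} does
not depend on $p$ and loses no power of $n$ in the sparse zone. For quadratic
loss on Sobolev balls it attains the exact constant as well as the rate. Its
Besov bound, however, carries logarithmic factors that we have not optimized,
whereas the bound stated in \cite{dur} for the regular zone has none.

Two questions are left open. The lower bound of Theorem \ref{leb} uses
orthogonality, and we do not know whether it holds for all polynomial Schauder
bases. Proposition \ref{blocks} relies on separation of variables in polar
coordinates, and we do not know whether it holds on every compact Riemannian
manifold.

\end{document}
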